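\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bX}{{\bf X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}

\title{Polynomial-Time Agnostic Learning of Sparse Linear\\ Bayesian Networks by the Brascamp--Lieb Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few observations suffice to select a good Bayesian network of in-degree $\Delta$, whatever the true distribution may be. But the search for the graph is NP-hard for $\Delta\ge2$.

We show that the search can be avoided for networks with linear structural equations and noise of unknown shape. For constant $\Delta$ we compute in polynomial time a density that predicts further data almost as well as the best such network on \emph{any} acyclic graph of in-degree $\Delta$. Apart from a bound on second moments, nothing is assumed about the true distribution. For a fixed error per variable, the sample size is polylogarithmic in the number of variables. The density is exactly normalized, and it can be evaluated and sampled efficiently.

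The method fits all candidate equations separately, weights them by maximizing a determinant, and joins them by the transport map from Barthe's proof of the Brascamp--Lieb inequality. If the data do come from a linear network with non-Gaussian noise, the weights concentrate on its causal equations.
\end{abstract}

\section{Linear Bayesian networks and the search for the graph}
\label{Intro}

A joint distribution of many variables $X_1,\dots,X_n$ can be estimated from a small sample only if one bets on some structure. In a Bayesian network the bet is that each variable is generated from a few others, its parents in a directed acyclic graph (Pearl, 2000). For real-valued variables the standard mechanism is a linear one,
\[
X_j=\sum_{i\in C_j}\beta_{ji}X_i+N_j\,,
\]
where $C_j$ indexes the parents of $X_j$ and the noise variables $N_1,\dots,N_n$ are independent. Gaussian noise gives the Gaussian networks. Non-Gaussian noise gives the causal models of Shimizu et al.\ (2006).

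\begin{definition}\label{Net}
Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$ with parent sets $C_j$. A \emph{linear network} on $G$ is a density
\[
\tilde P(\bx)=\prod_{j=1}^n f_j(\ip{b_j}{\bx})\,,\qquad b_j=e_j-\sum_{i\in C_j}\beta_{ji}e_i\,,
\]
where the $f_j$ are densities on $\R$ and $e_1,\dots,e_n$ is the standard basis. Its in-degree is $\max_j|C_j|$.
\end{definition}

Janzing and Herrmann (2003) aimed at a procedure with three properties. It should work with sparse data, its guarantee should not presuppose that the true distribution belongs to the model class, and its running time should be polynomial for constant in-degree $\Delta$. For discrete variables they obtained the first two from VC theory; see also H\"offgen (1993). Their argument for the third takes the number of graphs to be polynomial in $n$. This is not so, since there are already $n!$ directed paths, and finding the best graph is NP-hard for $\Delta\geq2$ (Chickering, 1996).

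The efficient methods known so far give something up. Some restrict the graph, for instance to a tree (Chow and Liu, 1968; Bhattacharyya et al., 2021) or to the orientations of a known chordal skeleton (Bhattacharyya et al., 2024). Others secure only a fixed fraction of the attainable gain in score (Ziegler, 2008; Harviainen et al., 2026). For linear networks on general graphs, the guarantees assume that the model is true and add a further condition. Examples are strong faithfulness (Kalisch and B\"uhlmann, 2007), restrictions on the noise variances (Ghoshal and Honorio, 2018), a margin of non-Gaussianity (Wang and Drton, 2020), or a well-conditioned covariance matrix (Rothman et al., 2008). The penalized likelihood of van de Geer and B\"uhlmann (2013) requires the search over all graphs, and the continuous program of Zheng et al.\ (2018) is not convex.

We obtain all three properties for linear networks on arbitrary graphs. Let $P$ be any distribution with finite second moments, and let $R$ denote the expected negative log-likelihood. From $l$ observations we compute in polynomial time a density $Q$ such that, with probability $1-\eta$,
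\begin{equation}\label{Goal}
R(Q)\le R(\tilde P)+\epsilon n
\end{equation}
for all linear networks $\tilde P$ of in-degree at most $\Delta$ whose noise densities have at most $\mu$ modes. The sample size
\begin{equation}\label{Size}
l=\tilde O\Big(\frac{\Delta\ln n}{\epsilon^2}+\frac{\mu}{\epsilon^3}\Big)
\end{equation}
is sufficient. The tilde hides powers of the logarithms of $\Delta,\mu,1/\epsilon,1/\eta,\ln n$ and of a cut-off value $K$ for moments, coefficients and densities. For $\epsilon$ of order $1/n$ this is a polynomial-time agnostic learner in the usual sense. To our knowledge no such learner was known for $\Delta\ge2$.

There is no conflict with NP-hardness, because $Q$ need not be a network itself. Abbeel et al.\ (2006) use the same freedom for discrete models of bounded total degree. Our two main tools are classical: optimal experimental design and Barthe's (1998) transport map. The new observation is that the objective of the former bounds the risk of a density built from the latter.

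Section \ref{Criterion} fixes the criterion of success. In Section \ref{Single} we estimate and minimize the risk of one structural equation. Section \ref{Density} contains the central step, which turns any weighted set of equations into a joint density. In Section \ref{SRM} we derive the reliability bounds, and in Section \ref{Opt} we bound the running time. Section \ref{Causal} explains what the weights say about the causal structure.

\section{Selection criterion for hypothetical densities}
\label{Criterion}

Let $\bx^1,\dots,\bx^l\in\R^n$ be drawn independently from the distribution $P$ of $\bX=(X_1,\dots,X_n)$. We judge a density $Q$ by its risk
\[
R(Q):=-\E\ln Q(\bX)\,.
\]
If $P$ has a density with finite entropy $S(P)$, then $R(Q)-S(P)$ is the Kullback--Leibler divergence $D(P\|Q)$. In this case (\ref{Goal}) says that $Q$ is almost as close to the truth as the closest network. We do not require $P$ to have a density.

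An \emph{equation} is a pair $(b,f)$ of a vector $b\ne0$ and a density $f$ on $\R$. It stands for the hypothesis that $\ip{b}{\bX}$ is noise with density $f$. Its risk and its empirical risk are
\[
r(b,f):=-\E\ln f(\ip{b}{\bX})\,,\qquad
r_{emp}(b,f):=-\frac1l\sum_{i\le l}\ln f(\ip{b}{\bx^i})\,.
\]
For a linear network we have $R(\tilde P)=\sum_j r(b_j,f_j)$. Each term is easy to minimize. The difficulty is that the $n$ parent sets must not form a cycle.

Linearity does not remove this difficulty. Let $P$ be Gaussian with covariance matrix ${\bf 1}+tW$, where $W$ is the adjacency matrix of an undirected graph and $t$ is small. The least risk of a network on $G$ is then $\frac n2\ln(2\pi e)-\frac12t^2k+O(nt^3)$, where $k$ counts the arrows of $G$ that run along edges of $W$. To maximize $k$ is to find a $\Delta$-degenerate subgraph with the most edges, which is NP-hard for $\Delta\ge2$ (Mathieson, 2010). We therefore do not try to identify the best network. We only want to match its risk.

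\section{Risk estimation for a single equation}
\label{Single}

Fix $1\le\Delta<n$, $l\ge2$, $0<\eta<1$ and a cut-off value $K\ge1$. Our only assumption on $P$ is
\begin{equation}\label{Moment}
\E\,\|\bX\|_\infty^2\le K^2\,.
\end{equation}
For standardized variables it always holds with $K=\sqrt n$. For $j\notin C$ and $|C|\le\Delta$, a vector $b=e_j-\sum_{i\in C}\beta_ie_i$ with all $|\beta_i|\le K$ is said to be of \emph{type} $(j,C)$. We set
\[
K':=K\sqrt{2l/\eta}\,,\qquad \Omega:=[-K',K']^n\,,\qquad L:=(\Delta+1)KK'\,,\qquad \Lambda:=\ln(5KLl^3)\,.
\]
Every such $b$ satisfies $|\ip b\bx|\le L\|\bx\|_\infty/K'$, so it maps $\Omega$ into $[-L,L]$. We say that a density has \emph{$m$ steps} if $[-L,L]$ can be split into at most $m$ intervals on each of which it is constant. Single points count as intervals. To keep hypothetical densities away from zero we use the reference density
\[
f_0(t):=\frac{1}{(2+\sqrt{2\pi})L}\exp\Big(-\tfrac12\max\{|t|/L-1,\,0\}^2\Big)\,.
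\]

\begin{definition}
Let $\cF_{d,m}$ be the set of equations $(b,f)$ such that $b$ is of some type $(j,C)$ with $|C|=d$, the density $f$ has $2m+1$ steps, and $f_0/l\le f\le Kl^2$ on $\R$.
\end{definition}

We use the following form of the theorem of Vapnik and Chervonenkis (1971). Suppose that a family of events cuts at most $\Pi(h)$ different subsets out of any $h$ points, and let $l\ge2/\epsilon^2$. Then, outside an event of probability $4\Pi(2l)e^{-l\epsilon^2/8}$, all relative frequencies in a sample of size $l$ are within $\epsilon$ of the probabilities. For equations this gives:

\begin{theorem}\label{Uniform}
Assume (\ref{Moment}). With probability at least $1-\eta$, all observations lie in $\Omega$ and
\[
|r(b,f)-r_{emp}(b,f)|\le\phi(d,m)
\]
holds for all $0\le d\le\Delta$, $1\le m\le l$ and $(b,f)\in\cF_{d,m}$, where
\begin{equation}\label{Conf}
\phi(d,m):=4\Lambda\sqrt{\frac{(d+1)\ln n+2(d+m)\ln(2l)+\ln\big(16(\Delta+1)l/\eta\big)}{l}}\,.
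\end{equation}
\end{theorem}

\begin{proof}
By Markov's inequality, $P(\bX\notin\Omega)\le\eta/(2l)$. So all observations lie in $\Omega$ with probability at least $1-\eta/2$. Given this event, they are independent draws from $P(\cdot\,|\,\Omega)$. Let $r_\Omega$ be the risk under this conditional distribution. For $(b,f)\in\cF_{d,m}$ the loss $-\ln f(\ip b\bx)$ lies, on $\Omega$, in the interval $[-\ln(Kl^2),\ln(5Ll)]$ of length $\Lambda$. Elsewhere it has the same lower bound and exceeds the upper bound by at most $\|\bx\|_\infty^2/(2K'^2)$. Hence
\[
|r-r_\Omega|\le\frac{\eta}{2l}\Big(\Lambda+\frac12\Big)\le\frac\Lambda l\,.
\]

Now we count the subsets that the events $\{\bx\in\Omega:-\ln f(\ip b\bx)>t\}$ cut out of $h$ points. There are at most $n^{d+1}$ types. For each type, the order of the $h$ values $\ip b\bx$, including ties, is given by the signs of $q=\binom h2$ affine functions of $\beta\in\R^d$. These have at most $\sum_{i\le d}2^i\binom qi\le(2q+1)^d\le h^{2d}$ sign patterns. Along a given order, membership in the event changes at most $2m$ times, which leaves at most $2h^{2m}$ subsets. Thus
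\[
\Pi(h)\le2n^{d+1}h^{2(d+m)}\,.
\]
Let $u$ be the square root in (\ref{Conf}). With $\epsilon=\sqrt8\,u$, the Vapnik--Chervonenkis bound fails with probability at most $\eta/(2(\Delta+1)l)$ for each pair $(d,m)$, and so at most $\eta/2$ in total. Integration over the threshold $t$ gives $|r_\Omega-r_{emp}|\le\sqrt8\,\Lambda u$. The claim follows since $1/l\le u$ and $\sqrt8+1\le4$.
\end{proof}

The empirical risk is not jointly convex in $b$ and $f$. But $b$ has at most $\Delta$ free coefficients, and this is enough.

\begin{lemma}\label{Fit}
Let all observations lie in $\Omega$. Given a type $(j,C)$ and $m\le l$, one can compute with $(l+\Delta)^{O(\Delta)}$ operations an equation $(\hat b,\hat f)\in\cF_{|C|,m}$, with $\hat b$ of this type, such that
\[
r_{emp}(\hat b,\hat f)\le r_{emp}(b,f)+3/l
\]
for all $b$ of this type and all densities $f\le K$ with $m$ steps.
\end{lemma}

\begin{proof}
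Put $\delta:=1/(Kl^2)$ and $d:=|C|$. For given coefficients $\beta$, sort the $l$ values $\ip b{\bx^i}$. A \emph{cut} divides the sorted sequence into at most $m$ non-empty consecutive blocks. Let $p_\nu$ be the fraction of the values in block $\nu$, and $z_\nu$ its last value minus its first. Define
\[
Z(\beta,\text{cut}):=\sum_\nu p_\nu\ln\frac{z_\nu+\delta}{p_\nu}\,.
\]

Let $(b,f)$ be as in the statement, with finite empirical risk. The steps of $f$ define a cut. If $h_\nu>0$ is the value of $f$ on block $\nu$, then $\sum_\nu h_\nu(z_\nu+\delta)\le1+mK\delta\le1+1/l$. By Jensen's inequality,
\[
Z(\beta,\text{cut})-r_{emp}(b,f)=\sum_\nu p_\nu\ln\frac{h_\nu(z_\nu+\delta)}{p_\nu}\le\frac1l\,.
\]

Next we minimize $Z$. The $\beta\in[-K,K]^d$ for which a fixed permutation puts the values in non-decreasing order form a polytope. On it each $z_\nu$ of a fixed cut is affine and non-negative. So $Z$ is concave there and attains its minimum at a vertex. Each vertex is the unique solution of $d$ of the conditions $\ip b{\bx^i}=\ip b{\bx^{i'}}$ and $\beta_i=\pm K$. We try all these points in $[-K,K]^d$, of which there are at most $(l^2+2d)^d$. For each of them, dynamic programming finds the best cut in $O(l^3)$ steps.

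Let $\hat b$ belong to a minimizer. Let $g_\nu$ be the uniform density on the closed interval spanned by block $\nu$, widened by $\delta/2$ at both ends. Set
\[
\hat f:=(1-1/l)\sum_\nu p_\nu g_\nu+f_0/l\,.
\]
Then $(\hat b,\hat f)\in\cF_{d,m}$, and $r_{emp}(\hat b,\hat f)\le\min Z-\ln(1-1/l)\le\min Z+2/l$.
\end{proof}

\section{The density associated with a weighted set of equations}
\label{Density}

Let $(b_a,f_a)_{a\in A}$ be a finite list of equations whose vectors span $\R^n$. We assume that each $f_a$ is bounded, has finitely many discontinuities, and is bounded away from zero on bounded intervals. Let each equation carry a real number $s_a$, its \emph{score}. In the applications this is an upper bound on its risk.

\begin{definition}
Put $v_a:=e^{-s_a}b_a$. A \emph{weighting} is a family of numbers $w_a\ge0$ with $\sum_aw_a=n$ for which
\[
M(w):=\sum_aw_a\,v_av_a^T
\]
is invertible. Its \emph{value} is
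\[
J(w):=-\tfrac12\ln\det M(w)\,.
\]
A set $I\subset A$ is a \emph{basis} if $(b_a)_{a\in I}$ is a basis of $\R^n$. Its indicator function is a weighting, denoted by $1_I$.
\end{definition}

Suppose that $I$ consists of the $n$ equations of a network. In a topological order of the graph, their vectors form a triangular matrix with unit diagonal. Hence
\begin{equation}\label{GraphValue}
J(1_I)=\sum_{a\in I}s_a\,.
\end{equation}
So $J$ is a convex function that extends the score of acyclic graphs. A general weighting, however, may involve far more than $n$ equations, with arrows running in all directions. We now show that its value is nevertheless attained by a density.

Let $\psi$ and $\psi_n$ be the standard normal densities on $\R$ and $\R^n$, and let $\Psi$ be the distribution function of $\psi$. The increasing bijection
\[
T_a(t):=\Psi^{-1}\Big(\int_{-\infty}^tf_a\Big)
\]
makes noise with density $f_a$ Gaussian. We define $T_a'(t):=f_a(t)/\psi(T_a(t))$ for all $t$. This is the derivative wherever $f_a$ is continuous. For a weighting $w$ with $M=M(w)$, put
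\[
\sigma_a:=\|M^{-1/2}b_a\|\,,\qquad u_a:=M^{-1/2}b_a/\sigma_a\,,\qquad
\tau_a:=v_a^TM^{-1}v_a=e^{-2s_a}\sigma_a^2\,,\qquad c_a:=w_a\tau_a\,.
\]
The $u_a$ are unit vectors. From the definition of $M$ we get
\begin{equation}\label{John}
\sum_ac_a\,u_au_a^T={\bf 1}\,,\qquad\text{and therefore}\qquad\sum_ac_a=n\,,\quad c_a\le1\,.
\end{equation}
Finally we define
\[
T(\bx):=\sum_ac_a\,T_a(\ip{b_a}\bx)\,u_a\,,\qquad
H(\bx):=\sum_ac_a\,\sigma_aT_a'(\ip{b_a}\bx)\,u_au_a^T
\]
and
\begin{equation}\label{Flow}
Q_w(\bx):=\psi_n(T(\bx))\,\det H(\bx)\,\sqrt{\det M}\,.
\end{equation}

\begin{theorem}\label{Main}
For every weighting $w$, the map $T$ is a homeomorphism of $\R^n$, and $Q_w$ is the density of $T^{-1}(\bz)$ for a standard normal vector $\bz$. For all $\bx\in\R^n$,
\begin{equation}\label{Pointwise}
-\ln Q_w(\bx)\le J(w)+\sum_ac_a\big(-\ln f_a(\ip{b_a}\bx)-s_a\big)\,.
\end{equation}
In particular, if $r(b_a,f_a)\le s_a$ for all $a$, then $R(Q_w)\le J(w)$.
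\end{theorem}

\begin{proof}
In the coordinates $\by=M^{1/2}\bx$ we have $\ip{b_a}\bx=\sigma_a\ip{u_a}\by$. So $T$ is the gradient of
\begin{equation}\label{Potential}
U(\by):=\sum_a\frac{c_a}{\sigma_a}\int_0^{\sigma_a\ip{u_a}\by}T_a(t)\,dt\,.
\end{equation}
Each $T_a$ increases continuously and strictly from $-\infty$ to $\infty$, and the $u_a$ with $c_a>0$ span $\R^n$. Thus $U$ is continuously differentiable, strictly convex, and grows faster than linearly. For every $\bz$, the function $U(\by)-\ip\bz\by$ therefore has exactly one stationary point. So $T$ is a continuous bijection of $\R^n$, hence a homeomorphism. It is locally Lipschitz. Outside finitely many hyperplanes, whose images are null sets, it is continuously differentiable with Jacobian matrix $H(\bx)M^{1/2}$. The change of variables formula proves the first claim.

We now bound the first two factors of (\ref{Flow}). Fix $\bx$, and write $T_a$, $T_a'$ and $f_a$ for the values at $\ip{b_a}\bx$. By the Cauchy--Schwarz inequality and (\ref{John}),
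\[
\|T(\bx)\|^2=\sum_ac_aT_a\ip{u_a}{T(\bx)}\le\Big(\sum_ac_aT_a^2\Big)^{1/2}\|T(\bx)\|\,.
\]
Since $\sum_ac_a=n$, this gives
\begin{equation}\label{First}
\psi_n(T(\bx))\ge\prod_a\psi(T_a)^{c_a}\,.
\end{equation}
For positive numbers $t_a$, the Cauchy--Binet formula reads
\[
\det\sum_ac_at_a\,u_au_a^T=\sum_{|I|=n}\pi_I\prod_{a\in I}t_a\,,\qquad
\pi_I:=\det\big((u_a)_{a\in I}\big)^2\prod_{a\in I}c_a\,.
\]
Setting all $t_a=1$ gives $\sum_I\pi_I=1$. Differentiating in $t_a$ at this point gives $\sum_{I\ni a}\pi_I=c_a$. By the inequality of arithmetic and geometric means, the determinant is at least $\prod_at_a^{c_a}$. In particular,
\begin{equation}\label{Second}
\det H(\bx)\ge\prod_a(\sigma_aT_a')^{c_a}\,.
\end{equation}
We multiply (\ref{First}) and (\ref{Second}) and use $\psi(T_a)T_a'=f_a$ and $\sigma_a=e^{s_a}\sqrt{\tau_a}$. The result is
\[
-\ln Q_w(\bx)\le J(w)+\sum_ac_a(-\ln f_a-s_a)-\frac12\sum_aw_a\tau_a\ln\tau_a\,.
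\]
The last sum is non-negative, because $\tau\ln\tau\ge\tau-1$ and $\sum_aw_a\tau_a=n=\sum_aw_a$. This proves (\ref{Pointwise}). The final claim follows by taking expectations.
\end{proof}

The map $T$ and the estimates (\ref{First}) and (\ref{Second}) are taken from Barthe's (1998) proof of the inequality of Brascamp and Lieb (1976), in the geometric form due to Ball (1989). Carlen and Cordero-Erausquin (2009) showed that this inequality is equivalent to a bound on the joint entropy by entropies of linear projections. Densities defined by the gradient of a convex function are known as convex potential flows (Huang et al., 2021). Theorem \ref{Main} names one such density whose risk is bounded by $J(w)$, whatever $P$ is. Consequently a fractional weighting never has to be rounded to a graph.

\section{Structural risk minimization}
\label{SRM}

We apply Lemma \ref{Fit} to every triple $a=(j,C,m)$ with $j\notin C$, $|C|\le\Delta$ and $1\le m\le l$. This yields a list of at most $n^{\Delta+1}l$ equations $(b_a,f_a)$. (If an observation lies outside $\Omega$, the procedure gives up.) Each equation is charged for its own complexity:
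\[
s_a:=r_{emp}(b_a,f_a)+\phi(|C|,m)\,.
\]
We call a weighting \emph{competitive} if $J(w)\le J(1_I)+n/l$ for every basis $I$. Section \ref{Opt} shows how to find one in polynomial time.

\begin{theorem}\label{Risk}
Let $P$ be any distribution satisfying (\ref{Moment}). With probability at least $1-\eta$, the following holds for every competitive weighting $w$. Let $\tilde P$ be any linear network in which node $j$ has $d_j\le\Delta$ parents, coefficients $|\beta_{ji}|\le K$, and a noise density $f_j\le K$ with $m_j\le l$ steps. Then
\[
R(Q_w)\le J(w)\le R(\tilde P)+3\sum_{j=1}^n\phi(d_j,m_j)\,.
\]
\end{theorem}

\begin{proof}
We work on the event of Theorem \ref{Uniform}. There $r(b_a,f_a)\le s_a$ for all $a$, so the first inequality is Theorem \ref{Main}.

Let $\tilde P$ have the equations $(b_j,f_j)$ and the parent sets $C_j$. The density $\bar f_j:=(1-1/l)f_j+f_0/l$ has $m_j$ steps and is at most $K$. Moreover $(b_j,\bar f_j)\in\cF_{d_j,m_j}$ and $r(b_j,\bar f_j)\le r(b_j,f_j)+2/l$. For $a_j:=(j,C_j,m_j)$, Lemma \ref{Fit} and Theorem \ref{Uniform} give
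\[
s_{a_j}\le r_{emp}(b_j,\bar f_j)+3/l+\phi(d_j,m_j)\le r(b_j,f_j)+5/l+2\phi(d_j,m_j)\,.
\]
The equations $a_1,\dots,a_n$ form a network on the graph of $\tilde P$. So they are a basis, and (\ref{GraphValue}) applies. Since $w$ is competitive,
\[
J(w)\le R(\tilde P)+6n/l+2\sum_j\phi(d_j,m_j)\,.
\]
It remains to note that $6/l\le\phi(d,m)$.
\end{proof}

The number $J(w)$ is computed from the data. It is thus a reliability bound that the user can read off, whether or not a good network exists. Neither the $d_j$ nor the $m_j$ have to be known in advance.

Step functions are only a device. We say that a density $f$ has \emph{at most $\mu$ modes} if each set $\{f>t\}$ is a union of at most $\mu$ intervals. Gaussian, uniform, Laplace and Student densities have one mode.

\begin{corollary}\label{Modes}
Let $0<\epsilon\le1$ and $m:=2\mu\lceil\epsilon^{-1}\ln(2KL/\epsilon)\rceil+1\le l$. On the event of Theorem \ref{Risk},
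\[
R(Q_w)\le J(w)\le R(\tilde P)+n\big(2\epsilon+3\phi(\Delta,m)\big)
\]
for every linear network $\tilde P$ of in-degree at most $\Delta$ with $|\beta_{ji}|\le K$ whose noise densities are bounded by $K$ and have at most $\mu$ modes.
\end{corollary}

\begin{proof}
Let $f$ be one of the noise densities and $q:=\lceil\epsilon^{-1}\ln(2KL/\epsilon)\rceil$. On $[-L,L]$, round $f$ up to the nearest of the levels $Ke^{-i\epsilon}$, $0\le i\le q$, and leave it unchanged elsewhere. Call the result $g$. The lowest level is at most $\epsilon/(2L)$, so $1\le\int g\le e^\epsilon+\epsilon\le e^{2\epsilon}$. Hence $g/\!\int g$ is a density between $e^{-2\epsilon}f$ and $K$. It has $m$ steps, since on $[-L,L]$ it is determined by the $q$ sets $\{f>Ke^{-i\epsilon}\}$, $1\le i\le q$. Replacing all noise densities in this way raises the risk by at most $2\epsilon n$. Now apply Theorem \ref{Risk}.
\end{proof}

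Solving $\phi(\Delta,m)\le\epsilon$ for $l$ and rescaling $\epsilon$ gives (\ref{Goal}) and (\ref{Size}).

Theorem \ref{Main} can be combined with any other method of fitting single equations. For Gaussian data, least squares removes the cut-off value altogether. Put $\hat V(b):=\frac1l\sum_i\ip b{\bx^i}^2$ and
\[
\gamma:=\frac{\sqrt{\Delta+1}+\sqrt{2(\Delta+1)\ln n+2\ln(2/\eta)}}{\sqrt l}\,.
\]
For $a=(j,C)$ with $j\notin C$ and $|C|\le\Delta$, let $b_a$ minimize $\hat V$ among all vectors $e_j-\sum_{i\in C}\beta_ie_i$. Let $f_a$ be the centered normal density with variance $\hat V(b_a)$, and let $s_a:=\frac12\ln(2\pi e\hat V(b_a))+2\gamma$.

\begin{theorem}\label{Gauss}
Let $P$ be any centered non-degenerate Gaussian distribution, and let $\gamma\le1/4$. With probability at least $1-\eta$, every competitive weighting of this list yields a Gaussian density $Q_w$ with
\[
D(P\|Q_w)\le D(P\|\tilde P)+4n\gamma
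\]
for all linear networks $\tilde P$ of in-degree at most $\Delta$.
\end{theorem}

\begin{proof}
All $T_a$ are linear, so $Q_w$ is Gaussian. The singular values of an $l\times k$ standard normal matrix lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). We apply this, after whitening, to each of the at most $n^{\Delta+1}$ sets of $\Delta+1$ variables. Let $V(b)$ be the variance of $\ip b\bX$. With probability at least $1-\eta$ we obtain
\[
(1-\gamma)^2V(b)\le\hat V(b)\le(1+\gamma)^2V(b)
\]
for all $b$ with at most $\Delta+1$ non-zero entries.

The left inequality gives $r(b_a,f_a)\le\frac12\ln(2\pi e\hat V(b_a))+\frac12((1-\gamma)^{-2}-1)\le s_a$. Hence $R(Q_w)\le J(w)$. For an equation $(b_j,f_j)$ of $\tilde P$, the right inequality gives
\[
s_{(j,C_j)}\le\tfrac12\ln(2\pi eV(b_j))+3\gamma\le r(b_j,f_j)+3\gamma\,,
\]
because the risk of an equation is at least the entropy of its residual. By (\ref{GraphValue}), $J(w)\le R(\tilde P)+3n\gamma+n/l$, and $1/l\le\gamma$.
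\end{proof}

Thus $O(\Delta\ln n/\epsilon^2)$ observations give the error $\epsilon$ per variable at fixed confidence. The bound does not depend on the condition number, the noise variances or the number of children of a node. Soloff et al.\ (2020) proved a bound of the same kind for the different class of Gaussians with non-negative partial correlations. A method that has to return a network cannot improve on the order $n/\sqrt l$ by more than logarithmic factors, even for $\Delta=1$ and with unlimited time (Wang et al., 2024).

\section{Convex optimization instead of graph search}
\label{Opt}

Minimizing $J$ is the problem of D-optimal design (Kiefer and Wolfowitz, 1960). Nikolov (2015) used it as a relaxation for finding a basis of large determinant. We apply the multiplicative iteration of Titterington (1976),
\[
w_a^{0}:=n/|A|\,,\qquad w_a^{t+1}:=w_a^t\,\tau_a^t\,,\qquad\text{where }\ \tau_a^t:=v_a^TM(w^t)^{-1}v_a\,.
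\]
By (\ref{John}), all iterates are weightings with entries in $(0,1]$. The analysis uses a telescoping argument as in Cohen et al.\ (2019).

\begin{lemma}\label{Iteration}
For every $\theta\ge1$ and every basis $I$,
\[
\min_{0\le t<\theta}J(w^t)\le J(1_I)+\frac{n\ln|A|}{2\theta}\,.
\]
\end{lemma}

\begin{proof}
The matrix with columns $M(w^t)^{-1/2}v_a$, $a\in I$, has the squared determinant $\det M(1_I)/\det M(w^t)$. Its columns have squared lengths $\tau_a^t$. Hadamard's inequality therefore gives
\[
J(w^t)-J(1_I)\le\frac12\sum_{a\in I}\ln\tau_a^t=\frac12\sum_{a\in I}\ln\frac{w_a^{t+1}}{w_a^t}\,.
\]
Sum over $t<\theta$ and use $w_a^\theta/w_a^0\le|A|$.
\end{proof}

In the following we count an arithmetic operation, a comparison, or an evaluation of $\exp$, $\ln$, $\Psi$ or $\Psi^{-1}$ as one step.

\begin{theorem}\label{Time}
For constant $\Delta$, a density $Q_w$ with the guarantees of Theorem \ref{Risk} and Corollary \ref{Modes} is computed deterministically in $n^{\Delta+O(1)}l^{O(\Delta)}$ steps. It can be evaluated at any point within the same bound. Given $\bz$, the sample $T^{-1}(\bz)$ is found to accuracy $\zeta$ in a number of steps polynomial in $n$, $l$, $\ln(K/\eta)$, $\ln(1/\zeta)$ and $\ln(2+\|\bz\|)$.
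\end{theorem}

\begin{proof}
The list has $|A|\le n^{\Delta+1}l$ entries, each obtained from Lemma \ref{Fit}. One iteration costs $O(|A|n^2)$ steps. By Lemma \ref{Iteration}, the best of the first $\lceil l\ln|A|\rceil$ iterates is competitive. Evaluation is by formula (\ref{Flow}). One may use a Cholesky factor of $M$ in place of $M^{1/2}$, since this only rotates all $u_a$ together and leaves $Q_w$ unchanged.

Sampling means minimizing $U(\by)-\ip\bz\by$, with $U$ from (\ref{Potential}) and Hessian $H$. We check that the logarithms of the eigenvalues of $M$ and $H$ are polynomially bounded.

Since $s_a\ge-\ln(Kl^2)$, we have $\|v_a\|\le(\Delta+1)K^2l^2$, which bounds the largest eigenvalue of $M$. Comparison with the graph without arrows, using one step at each node, bounds $J(w)$ by $n(\ln(5Ll)+\phi(0,1)+1)$. This bounds $\det M$, and hence the smallest eigenvalue, from below. As $1\le\|b_a\|\le(\Delta+1)K$, the numbers $|\ln\sigma_a|$ are polynomially bounded too.

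It remains to consider $T_a'=f_a/\psi(T_a)$. Up to absolute constants, $\psi(T_a(t))$ equals $p\sqrt{\ln(1/p)}$, where $p$ is the smaller of the two tail masses of $f_a$ at $t$. For $|t|\le2L$, the mass $p$ is at least a constant times $1/l$, and $1/(9Ll)\le f_a(t)\le Kl^2$. For $|t|=(1+u)L$ with $u\ge1$ we have $f_a=f_0/l$, so $T_a'(t)$ is of order $u/(L\sqrt{u^2+\ln l})$. Thus $|\ln T_a'|=O(\Lambda)$ everywhere. By (\ref{John}), the eigenvalues of $H$ lie between the least and the greatest of the numbers $\sigma_aT_a'$.

So the objective is strongly convex and smooth, with constants whose logarithms are polynomially bounded. The ellipsoid method (Gr\"otschel et al., 1988) finds its minimizer in the stated time.
\end{proof}

The Gaussian estimate of Theorem \ref{Gauss} needs only least squares and the same iteration. Its map $T$ is inverted by linear algebra.

\section{The weights and the causal structure}
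\label{Causal}

So far the weights were only a means of prediction. Suppose now that $P$ is itself a linear network, with vectors $b^*_1,\dots,b^*_n$ and noise variables $N_j=\ip{b^*_j}\bX$ of finite variance and finite entropy $S(N_j)$. For a non-zero vector $b=\sum_j\alpha_jb^*_j$ we define its \emph{defect}
\[
\kappa(b):=1-e^{-2S(\ip b\bX)}\sum_j\alpha_j^2\,e^{2S(N_j)}\,.
\]
The entropy power inequality (Stam, 1959) states that $\kappa(b)\ge0$. Equality holds only if a single $\alpha_j$ is non-zero, or if all $N_j$ with $\alpha_j\ne0$ are Gaussian. So if at most one noise variable is Gaussian, the defect vanishes exactly on the multiples of the causal vectors $b_j^*$.

\begin{theorem}\label{Exact}
Consider any list with $s_a\ge S(\ip{b_a}\bX)$ for all $a$. Then every weighting satisfies
\begin{equation}\label{Defect}
\sum_aw_a\,\kappa(b_a)\le2\big(J(w)-S(P)\big)\,.
\end{equation}
Suppose moreover that at most one $N_j$ is Gaussian and that the list contains each $b^*_j$ with the score $S(N_j)$. Then every minimizer of $J$ gives total weight $1$ to the multiples of each $b^*_j$, and weight $0$ to all other vectors.
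\end{theorem}

\begin{proof}
Put $v_j^*:=e^{-S(N_j)}b_j^*$ and $M_*:=\sum_jv_j^*v_j^{*T}$. As in (\ref{GraphValue}), $-\frac12\ln\det M_*=\sum_jS(N_j)=S(P)$. The $v_j^*$ are orthonormal for the inner product given by $M_*^{-1}$. Hence, for $b_a=\sum_j\alpha_jb_j^*$,
\[
v_a^TM_*^{-1}v_a=e^{-2s_a}\sum_j\alpha_j^2e^{2S(N_j)}\le1-\kappa(b_a)\,.
\]
Applying $\ln\lambda\le\lambda-1$ to the eigenvalues of $M_*^{-1}M(w)$, we get
\[
2\big(S(P)-J(w)\big)=\ln\det\big(M_*^{-1}M(w)\big)\le\sum_aw_a\,v_a^TM_*^{-1}v_a-n\le-\sum_aw_a\kappa(b_a)\,.
\]
This is (\ref{Defect}).

Under the further assumptions the minimum of $J$ is $S(P)$. So a minimizer is supported on vectors without defect. Let $W_j$ be its weight on the multiples of $b_j^*$. Then $M(w)\le\sum_jW_jv_j^*v_j^{*T}$, and comparing determinants gives $\prod_jW_j\ge1$. Since $\sum_jW_j=n$, all $W_j$ equal $1$.
\end{proof}

In the setting of Shimizu et al.\ (2006) and with exact scores, the convex program therefore returns the causal equations, although acyclicity was never imposed. Inequality (\ref{Defect}) also applies to finite samples, because on the event of Theorem \ref{Uniform} every score is at least the entropy of its residual. If $P$ is one of the networks of Corollary \ref{Modes}, the average defect under the computed weights is at most $4\epsilon+6\phi(\Delta,m)$.

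\section{Conclusions}

For linear Bayesian networks of constant in-degree, one estimator works with sparse data, needs no structural assumption on the true distribution, and runs in polynomial time. It competes with all acyclic graphs and with noise of unknown shape. The reason is that the score of graphs extends to a convex function of weighted sets of equations, and that every value of this function bounds the risk of an explicit density.

The result has limits. The estimate is in general not a sparse network. Linearity of the mechanisms is used in an essential way, and nothing is claimed for arbitrary tables of transition probabilities. We also leave open whether an efficient method can improve the rate in Theorem \ref{Gauss} from $1/\sqrt l$ to $1/l$ with a nearly linear dependence on $n$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
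\item Abbeel, P., Koller, D. and Ng, A. Y. (2006) Learning factor graphs in polynomial time and sample complexity. \emph{J. Mach. Learn. Res.}, 7.
\item Ball, K. (1989) Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376.
\item Barthe, F. (1998) On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134.
\item Bhattacharyya, A., Gayen, S., George John, P., Sen, S. and Vinodchandran, N. V. (2024) Distribution learning meets graph structure sampling. arXiv:2405.07914.
\item Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N. V. (2021) Near-optimal learning of tree-structured distributions by Chow--Liu. \emph{STOC}.
\item Brascamp, H. J. and Lieb, E. H. (1976) Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.}, 20.
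\item Carlen, E. A. and Cordero-Erausquin, D. (2009) Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19.
\item Chickering, D. M. (1996) Learning Bayesian networks is NP-complete. In \emph{Learning from Data}. Springer.
\item Chow, C. K. and Liu, C. N. (1968) Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 14.
\item Cohen, M. B., Cousins, B., Lee, Y. T. and Yang, X. (2019) A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}.
\item Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1.
\item Ghoshal, A. and Honorio, J. (2018) Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988) \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
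\item Harviainen, J., Sommer, F. and Sorge, M. (2026) Exact and approximate algorithms for polytree learning. arXiv:2605.03622.
\item H\"offgen, K.-U. (1993) Learning and robust learning of product distributions. \emph{COLT}.
\item Huang, C.-W., Chen, R. T. Q., Tsirigotis, C. and Courville, A. (2021) Convex potential flows. \emph{ICLR}.
\item Janzing, D. and Herrmann, D. J. L. (2003) Reliable and efficient inference of Bayesian networks from sparse data by statistical learning theory. arXiv preprint.
\item Kalisch, M. and B\"uhlmann, P. (2007) Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.}, 8.
\item Kiefer, J. and Wolfowitz, J. (1960) The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12.
\item Mathieson, L. (2010) The parameterized complexity of editing graphs for bounded degeneracy. \emph{Theoret. Comput. Sci.}, 411.
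\item Nikolov, A. (2015) Randomized rounding for the largest simplex problem. \emph{STOC}.
\item Pearl, J. (2000) \emph{Causality}. Cambridge University Press.
\item Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008) Sparse permutation invariant covariance estimation. \emph{Electron. J. Statist.}, 2.
\item Shimizu, S., Hoyer, P. O., Hyv\"arinen, A. and Kerminen, A. (2006) A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.}, 7.
\item Soloff, J. A., Guntuboyina, A. and Jordan, M. I. (2020) Covariance estimation with nonnegative partial correlations. arXiv preprint.
\item Stam, A. J. (1959) Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control}, 2.
\item Titterington, D. M. (1976) Algorithms for computing D-optimal designs on a finite design space. \emph{Conf. on Information Sciences and Systems}.
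\item van de Geer, S. and B\"uhlmann, P. (2013) $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \emph{Ann. Statist.}, 41.
\item Vapnik, V. N. and Chervonenkis, A. Ya. (1971) On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16.
\item Wang, Y., Gao, M., Tai, W. M., Aragam, B. and Bhattacharyya, A. (2024) Optimal estimation of Gaussian (poly)trees. \emph{AISTATS}.
\item Wang, Y. S. and Drton, M. (2020) High-dimensional causal discovery under non-Gaussianity. \emph{Biometrika}, 107.
\item Zheng, X., Aragam, B., Ravikumar, P. and Xing, E. P. (2018) DAGs with NO TEARS. \emph{NeurIPS}.
\item Ziegler, V. (2008) Approximation algorithms for restricted Bayesian network structures. \emph{Inform. Process. Lett.}, 108.
\end{list}}

\end{document}
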